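# How Accurate Must the Generation Model Be? A Phase Transition in Partial-Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In *partial-label learning* (PLL), each training instance comes with a set of candidates that contains its label. Feng et al. obtained consistent methods from a *generation model* in which this set is uniformly random. They proposed to predict success on a dataset by checking how well the model matches it. We determine how good the match must be for efficient learning of linear classifiers with $k$ classes. Suppose the probabilities of candidate sets deviate from the model by factors $1\pm\delta$, in an unknown and instance-dependent way. For every fixed $\gamma>0$, if $\delta\le k^{-1/2-\gamma}$, a new method reaches any inverse-polynomial error in polynomial time, under every log-concave feature distribution. If $\delta=k^{-1/2+\gamma}$, any statistical query method that is polynomial in the dimension needs cost $2^{(1-o(1))k}$ to double the accuracy of random guessing, even with Gaussian features. This is the cost of discarding every ambiguous example. The lower bound holds even when labels and candidate sets have *exactly* the joint distribution that the model prescribes.

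## 1 Introduction

Weakly supervised learning replaces exact labels by cheaper information. In PLL, this information is a set of candidate labels, one of which is correct.

The theory of PLL uses two kinds of assumptions. The first bounds the *ambiguity degree*, the largest probability that a given wrong label is a candidate [2, 3]. This guarantees learnability, but supplies no efficient algorithm. The second specifies how candidate sets are generated. Feng et al. [1] took the set to be uniform given the label, and derived a risk-consistent method and a classifier-consistent method. Their model, and its variant with independently added labels [4], are now standard.

Real candidate sets depend on the instance [5], so neither model holds exactly. Feng et al. asked why a method works on one dataset and when it fails on another. They suggested that the answer lies in how well the generation model matches the data, which they measured by an entropy. We give a quantitative answer for linear classifiers. Let $s$ be the typical size of a candidate set, so that $s\approx k/2$ in the uniform model.

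- We give a polynomial-time method that tolerates any unknown, instance-dependent process within relative entropy about $1/s$ of the model. The mismatch leaves no additive term in its error (Theorem 1).
- We show that $1/s$ is the threshold. Above it, the cost of statistical query learning jumps from polynomial to that of waiting for singleton candidate sets (Theorem 2 and Corollary 4). A stretched-exponential bound holds even for a known, instance-independent process (Theorem 3).
- We identify the entropy that matters. The error of our method is controlled by the entropy of the candidate set given the *instance*. The entropy measure of [1] can be maximal on a dataset where every efficient statistical query method fails.

## 2 Formulations

This section fixes the setting and reviews the closest results. Logarithms are natural unless marked otherwise, and $c,C$ denote positive absolute constants. Running time counts samples and arithmetic operations.

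**Learning with Ordinary Labels.** An instance $x\in\mathbb R^d$ is drawn from an unknown log-concave density $\mu$. Its label is
$$y=y(x)=\arg\max_{i\in[k]}\ell_i(x),$$
where $\ell_1,\dots,\ell_k$ are unknown affine functions and ties go to the smallest index. The error of a classifier $h$ is $\operatorname{err}(h)=\Pr(h(x)\ne y)$. With ordinary labels, linear programming reaches error $\varepsilon$ from $\widetilde O(dk/\varepsilon)$ examples.

**Learning with Partial Labels.** The learner sees independent pairs $(x,Y)$, where $Y\sim p(\cdot\mid x)$ always contains $y$. If the ambiguity degree is bounded away from one, $\widetilde O(dk/\varepsilon)$ examples still suffice [3]. This covers all the hard instances in Corollary 4, so their difficulty is purely computational.

Fotakis et al. [6] gave efficient methods when the label is coarsened by an unknown, information-preserving random partition drawn independently of the example. Diakonikolas, Kane and Ma [7] learn linear classifiers under log-concave distributions in polynomial time when a fraction $\mathrm{opt}$ of ordinary labels is corrupted. Their error is $\widetilde O(k\cdot\mathrm{opt})+\varepsilon$. Treating a mismatch as corruption in this way would lose a factor $k$ and leave an error floor.

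**Learning with Statistical Queries.** A statistical query (SQ) learner [8] submits functions $\psi(x,Y)\in[-1,1]$ and receives approximations of $\mathbb E\psi$. It has *cost* $T$ if it makes at most $T$ queries, each answered within $1/T$. This covers training any model with bounded gradients known to that accuracy, including training on the objectives of [1].

The closest lower bound is due to Diakonikolas, Iakovidis, Kane and Zarifis [9]. They show that reaching error $1/(2k)$ from partial labels under Gaussian features has SQ complexity $d^{\Omega(k)}$. Their candidate sets have $k-1$ elements, so the ambiguity degree tends to one. Related bounds for noisy labels appear in [10]. Our hard processes are within a factor $1+o(1)$ of the standard models, and they prevent even weak learning.

## 3 Data Generation Model

### 3.1 Nominal and Actual Distributions

Fix a known $q\in(0,1/2]$ and put $s=1+qk$. The nominal model includes each wrong label independently with probability $q$:
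$$p_q(Y\mid y)=\mathbb 1[y\in Y]\,q^{|Y|-1}(1-q)^{k-|Y|}.$$
The *uniform model* of [1] is $p_{1/2}$ conditioned on $Y\ne[k]$. Both models are *symmetric*: the size of $Y$ is independent of $y$, and $Y$ is uniform among the sets of that size containing $y$.

The actual process $p(Y\mid x)$ is arbitrary. Its *mismatch* at $x$ is
$$\Lambda(x)=\mathrm{KL}\big(p(\cdot\mid x)\,\|\,p_q(\cdot\mid y(x))\big).$$
For $q=1/2$ this is an entropy deficit, and
$$\mathbb E\Lambda(x)=(k-1)\log 2-H(Y\mid x).\tag{1}$$

Our lower bounds use a much stricter notion of match. We call $p$ *$\delta$-close* to a model $p_0$ if
$$|p(Y\mid x)-p_0(Y\mid y(x))|\le\delta\,p_0(Y\mid y(x))\qquad\text{for all }x,Y.$$
Relative entropy is at most the $\chi^2$-divergence. Hence $\delta$-closeness to $p_q$ gives $\Lambda\le\delta^2$, and $\delta$-closeness to the uniform model gives $\Lambda\le\delta^2+2^{2-k}$.

### 3.2 Motivation

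The event $h(x)\notin Y$ proves that a classifier $h$ is wrong at $x$. We estimate the label only on this event. For $i\in[k]$, define
$$A_i=\mathbb 1[h(x)\notin Y]\,\mathbb 1[i\ne h(x)]\,\frac{\mathbb 1[i\in Y]-q}{1-q},\qquad a_i(x)=\mathbb 1[y=i]\Pr(h(x)\notin Y\mid x).\tag{2}$$
The variable $A_i\in[-1,1]$ is observable, and it is unbiased for $a_i(x)$ under the nominal model. The next lemma bounds its bias under the actual process.

**Lemma 1.** *For every $x$ and every $t\in(0,1]$,*
$$\sum_{i=1}^k\big|\mathbb E[A_i\mid x]-a_i(x)\big|\le\mathbb 1[h(x)\ne y]\Big(\frac{\Lambda(x)}t+2ts\Big).$$

See Appendix A.1 for the proof. The best $t$ gives a total bias of order $\sqrt{s\Lambda}$, which suggests the threshold $\Lambda\approx1/s$. The bias also vanishes wherever $h$ is correct, so it shrinks as $h$ improves.

## 4 A Consistent Method

### 4.1 Deciding Between Two Labels

The basic step separates two classes that may occupy a small and irregular part of the feature space.

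**Lemma 2.** *Suppose we can sample $(x,A,B)$, where $x$ has a log-concave density and $A,B\in[-1,1]$. Let $a,b:\mathbb R^d\to[0,1]$, and suppose that some nonzero affine function is nonnegative on $\{a>0\}$ and nonpositive on $\{b>0\}$. Put*
$$\nu=\mathbb E\big|\mathbb E[A\mid x]-a\big|+\mathbb E\big|\mathbb E[B\mid x]-b\big|.$$
*Given $\zeta\in(0,1/2]$, a procedure* Match$(A,B)$ *runs in time $\operatorname{poly}(d,1/\zeta)$ and returns a set $R$ with a polynomial-time membership test. With probability at least $1-\zeta$,*
$$\mathbb E[a\mathbb 1_{R^c}]+\mathbb E[b\mathbb 1_R]\le K(\nu+\zeta),\qquad K=C\log^{10}(1/\zeta).$$

We call the left side the *loss* of the match. Robust two-class learners of this kind were developed in [7], and rescaling and localization go back to [11, 12]. We need signed observations, so Appendix A.2 gives a full proof.

### 4.2 Deciding Among All Labels

We arrange the matches in a knockout tournament, as in the filter tree of [13]. Each label plays at most once per level at each instance, which avoids the factor $k$ that comes from comparing all pairs. We train the tournament on the mistakes of the current classifier and then arbitrate between the two, in the spirit of Schapire's boosting construction [14].

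> **Algorithm 1.** Fix a binary tree of depth $D=\lceil\log_2k\rceil$ whose leaves are the labels. Start with any constant classifier $h$, and repeat the following $\lceil\log_2(2/\varepsilon)\rceil$ times.
>
> 1. Define $A_1,\dots,A_k$ from $h$ by (2).
> 2. Process the tree from the leaves upward. At a node, let $E_{ij}$ be the set of instances at which its two children have winners $i$ and $j$. For each pair, compute $R=$ Match$(\mathbb 1_{E_{ij}}A_i,\ \mathbb 1_{E_{ij}}A_j)$. On $E_{ij}$, the winner is $i$ inside $R$ and $j$ outside. Let $g(x)$ be the winner at the root.
> 3. For $i\ne j$, let $F_{ij}=\{h=i,\ g=j\}$ and compute $R=$ Match$(\mathbb 1_{F_{ij}}\mathbb 1[j\notin Y],\ \mathbb 1_{F_{ij}}\mathbb 1[i\notin Y])$. On $F_{ij}$, the new classifier predicts $i$ inside $R$ and $j$ outside. Where $h=g$, it keeps that prediction.
> 4. Replace $h$ by the new classifier.

**Theorem 1.** *Let $\varepsilon\in(0,1/2]$ and $M=C\log^{42}(k/\varepsilon)$. For every log-concave $\mu$, every linear target and every generation process, Algorithm 1 runs in time $\operatorname{poly}(d,k,1/\varepsilon)$. With probability at least $1-\varepsilon$, its output satisfies*
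$$\operatorname{err}(h)\le\varepsilon+\mathbb E\big[(Ms\Lambda(x)-1)_+\big].$$
*In particular, $\operatorname{err}(h)\le\varepsilon$ if $\Lambda(x)\le1/(Ms)$ for all $x$.*

The proof is in Appendix A.3. We have not optimized the power of the logarithm. When $\mu$ is the standard Gaussian, the method is an SQ learner of polynomial cost, since it uses candidate sets only through expectations of inverse-polynomial accuracy.

## 5 Computational Limits

In this section $x\sim N(0,I_d)$. The label depends on $z=Ux$, where $U$ is an unknown, uniformly random $r\times d$ matrix with orthonormal rows. Each bound holds for some valid way of answering the queries. Accuracy means $1-\operatorname{err}(h)$, averaged over $U$ and the learner's randomness.

Our first hard process agrees with the nominal model exactly once the instance is averaged out.

**Theorem 2.** *Let $p_0$ be a symmetric model, $d\ge k\ge8$, $m\ge1$ an integer, and $s_0\ge(C\log k)^{4m}$. Put*
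$$\delta=(C\log k)^{m/2}/\sqrt{s_0},\qquad\beta=\Pr\nolimits_{p_0}(|Y|<s_0).$$
*For $r=k$ and $y=\arg\max_iz_i$, there is a process $p(Y\mid z)$ such that:*

1. *$p$ is $\delta$-close to $p_0$;*
2. *the distribution of $Y$ given $y$ is exactly $p_0(Y\mid y)$;*
3. *every SQ learner of cost $T\le1/(4\beta)$ has accuracy at most*
$$\frac1k+8kT^3\Big(\frac{r^2(m+1)}d\Big)^{(m+1)/2}.\tag{3}$$

The proof is in Appendix B.2. The next theorem shows that knowing the process does not move the threshold.

**Theorem 3.** *Let $p_0$ be a symmetric model, $d\ge2$, $\delta\in(0,1]$, $s_0\ge1$, and let $1\le m\le k/12$ be an integer. Put*
$$\beta=\Pr\nolimits_{p_0}(|Y|<s_0)+2k\exp(-c\delta^2s_0/m).$$
*Let $r=2$, and let the classes be $k$ equal sectors of the plane. There is a fixed, instance-independent process $p(Y\mid y)$ that is $\delta$-close to $p_0$ and for which (3) bounds the accuracy of every SQ learner of cost $T\le1/(4\beta)$. The learner may know this process.*

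The proof is in Appendix B.3. Together, the three theorems locate the transition.

**Corollary 4.** *Fix $\gamma\in(0,1/2)$, and let $k\to\infty$ with $s\ge k^\gamma$. Consider all processes that are $\delta$-close to $p_q$, or to the uniform model when $q=1/2$.*

1. *If $\delta\le s^{-1/2-\gamma}$, every error $\varepsilon\ge\exp(-k^{\gamma^2/43})$ is reachable in time $\operatorname{poly}(d,k,1/\varepsilon)$.*
2. *If $\delta\ge s^{-1/2+\gamma}$, suppose an SQ learner guarantees accuracy $2/k$ in every dimension $d$ at cost $F(k)d^{a}$, for a constant $a\ge1$. Then $F(k)\ge(1-q)^{-(1-o(1))k}$.*
3. *If $\delta\ge s^{-1/2+\gamma}$, accuracy $2/k$ requires SQ cost $\exp(\Omega(s^\gamma))$ in every dimension $d\ge k$, even for a known, instance-independent process.*

The proof is in Appendix B.4. Part 2 uses a dimension exponential in $s$, while part 3 covers polynomial dimensions.

**Comparison with Discarding Ambiguous Examples.** Suppose $\delta\le1/2$. At least a fraction $(1-q)^{k-1}/2$ of the examples have a single candidate. These are ordinary labeled examples, and their density is within a factor $3$ of $\mu$. Linear programming on them takes time $(1-q)^{-k}\operatorname{poly}(d,k,1/\varepsilon)$. This matches the exponent in part 2.

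**Testing the Generation Model.** For $q=1/2$, Theorem 1 and (1) give
$$\operatorname{err}(h)\le\varepsilon+Mk\big((k-1)\log2-H(Y\mid x)\big).$$
This makes precise the expectation in [1] that higher entropy permits better learning. By Theorem 2, the factor $k$ cannot be replaced by $k^{1-\gamma}$ for any efficient SQ method.

The test proposed in [1] uses a different entropy, computed from the probabilities $\Pr(j\in Y\mid y=i)$. The data of Theorem 2 pass that test, and every other test based on $(y,Y)$, exactly as nominal data do. Access to the features does not help an efficient SQ test. By Lemma 3 below, such a test cannot distinguish these data from data that follow the model exactly and have uninformative features.

## 6 Conclusion

For linear classifiers, a bounded ambiguity degree is enough statistically. Efficient learning is guaranteed when the generation model is accurate to relative entropy about $1/s$, and can fail completely beyond that. Our lower bounds concern SQ learners, our method assumes deterministic labels and log-concave features, and the transition is located up to factors $s^{o(1)}$.

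## Broader Impact

This work is theoretical. It shows that auditing how often labels appear together cannot certify that an annotation process yields usable data. The lower bounds are not privacy guarantees, because the labels remain statistically recoverable.

## A Proofs for the Consistent Method

### A.1 Proof of Lemma 1

If $h(x)=y$, every $A_i$ and $a_i$ is zero. Otherwise the terms with $i\in\{y,h(x)\}$ vanish. The left side is then $\mathbb E_pG$, where $G=\sum_{i\notin\{y,h(x)\}}\sigma_iA_i$ for suitable signs $\sigma_i$.

Under $p_q$, the variables $(\mathbb 1[i\in Y]-q)/(1-q)$ in this sum are independent of each other and of the event $h(x)\notin Y$. They have mean zero, absolute value at most $1$ and variance at most $2q$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we get $\mathbb E_{p_q}e^{tG}\le e^{2t^2qk}$. The variational formula for relative entropy gives
$$t\,\mathbb E_pG\le\Lambda(x)+\log\mathbb E_{p_q}e^{tG}\le\Lambda(x)+2t^2s.\qquad\square$$

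### A.2 Proof of Lemma 2

We use the following facts [15]. Log-concavity is preserved by affine maps and by conditioning on convex sets. A real log-concave variable $X$ with $\mathbb EX^2\le2$ satisfies $\Pr(|X|>t)\le Ce^{-ct}$. If also $\mathbb EX^2\ge1/2$, then $\Pr(|X|\le c_0)\le1/2$ for an absolute constant $c_0\in(0,1)$.

Choose an integer $L=O(\log(1/\zeta))$ with $L>\log_2(1/\zeta)$, large enough that $\mathbb E[X^2\mathbb 1(|X|>L)]\le\zeta/4$ whenever $X$ is log-concave and $\mathbb EX^2\le2$. Put
$$v=\frac{c_0^2}{12L},\qquad\theta=\frac v{2L},\qquad N(x)=\big|\mathbb E[A\mid x]-a\big|+\big|\mathbb E[B\mid x]-b\big|\le4.$$
Assume for now that we know a number $\bar\nu\in[\nu+\zeta,\,2(\nu+\zeta)]$.

The procedure maintains an undecided set $W$, initially $\mathbb R^d$, and works in rounds. A round begins by estimating $\mathbb E[(A+B)\mathbb 1_W]$ within $\zeta$. The estimate $\hat p$ is within $\bar\nu$ of the remaining mass $\mathbb E[(a+b)\mathbb 1_W]$.

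Let $C_1$ be a sufficiently large constant. If $\hat p\le C_1L^3\bar\nu$, we put $W$ into $R$ and stop, at a loss of $O(L^3\bar\nu)$. Otherwise $\tau:=\bar\nu/\hat p<1/(C_1L^3)$, and the round has three steps.

**Step 1: Localization.** We maintain a convex set $S$, which starts each round as $\mathbb R^d$. Write $\langle F\rangle=\mathbb E[\mathbb 1_{S\cap W}F]/\hat p$. Initially $|\langle a+b\rangle-1|\le\tau$.

From samples in $S$, compute an invertible linear image $\phi(x)$ of the vector $(1,x)$ such that $\frac12I\preceq\mathbb E[\phi\phi^\top\mid S]\preceq2I$. For $\|w\|\le1$ and $j\in\{1,2\}$, splitting at $|w\cdot\phi|=L$ gives
$$\langle N|w\cdot\phi|^j\rangle\le\tau L^j,\qquad\big\langle(a+b)|w\cdot\phi|^j\,\mathbb 1[|w\cdot\phi|>L]\big\rangle\le\tau.\tag{4}$$

Estimate $\langle(A+B)\phi\phi^\top\rangle$ within $\tau L^2$ in operator norm. By (4), the estimate is within $2\tau L^2\le v$ of $\Sigma=\langle(a+b)\phi\phi^\top\rangle$. If it has a unit eigenvector $u$ with eigenvalue below $2v$, replace $S$ by $S\cap\{|u\cdot\phi|\le c_0\}$, recompute $\phi$ and repeat.

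Each cut at least halves $\mu(S)$. Since $u^\top\Sigma u\le3v$, a cut decreases $\langle a+b\rangle$ by at most $3v/c_0^2=1/(4L)$. Throughout the first $L$ cuts we therefore have $\langle a+b\rangle\ge1/2$, and so $\mu(S)\ge\hat p/4\ge\zeta$. As $2^{-L}<\zeta$, fewer than $L$ cuts occur. At the end, $\Sigma\succeq vI$.

**Step 2: Finding a separator.** Up to a positive factor, the separating affine function is $w^*\cdot\phi$ with $\|w^*\|=1$. From $\Sigma\succeq vI$ and (4),
$$\langle(a-b)\,w^*\cdot\phi\rangle=\langle(a+b)|w^*\cdot\phi|\rangle\ge(v-\tau)/L\ge\theta.$$
Let $\lambda=16\tau L/\theta$, which is at most $1$ when $C_1$ is large. Write $u_\pm=\max(\pm u,0)$, and consider on the unit ball the convex function
$$J(w)=\langle a\,(w\cdot\phi)_-+b\,(w\cdot\phi)_+\rangle-\lambda\langle(a-b)\,w\cdot\phi\rangle.$$
The first term vanishes at $w^*$, so $J(w^*)\le-16\tau L$. A subgradient is
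$$\big\langle\big(-a\mathbb 1[w\cdot\phi<0]+b\mathbb 1[w\cdot\phi>0]-\lambda(a-b)\big)\phi\big\rangle,$$
and its norm is $O(L)$. By (4), replacing $a,b$ by $A,B$ changes it by at most $2\tau L$. We can therefore estimate it within $3\tau L$.

Run projected subgradient descent with these estimates for $O(\tau^{-2})$ steps, so that the average regret for the estimated linear functions is at most $2\tau L$. The ball has diameter $2$, so the estimation errors add at most $6\tau L$. The average iterate $\hat w$ thus satisfies $J(\hat w)\le-8\tau L=-\lambda\theta/2$.

Put $\ell=\hat w\cdot\phi$. By (4), $\langle(a+b)|\ell|\rangle\le2L$. The bound on $J(\hat w)$ now gives
$$\langle(a+b)|\ell|\rangle\ge\theta/2,\qquad\langle a\ell_-+b\ell_+\rangle\le2\lambda L.\tag{5}$$

**Step 3: Deciding.** Remove $V=S\cap W\cap\{|\ell|\ge\theta/8\}$ from $W$, and put $V\cap\{\ell>0\}$ into $R$. By (5), the loss on $V$ is at most $16\hat p\lambda L/\theta=O(L^6\bar\nu)$. By (4) and (5),
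$$\theta/2\le(1+\tau)\theta/8+L\langle(a+b)\mathbb 1_V\rangle+\tau.$$
Hence $V$ carries a fraction $\Omega(\theta/L)=\Omega(L^{-3})$ of the remaining mass. That mass starts at no more than $2$, and the procedure stops once it is below $\zeta$. So there are $O(L^4)$ rounds, and the total loss is $O(L^{10}\bar\nu)$.

**Sampling and the choice of $\bar\nu$.** Every estimate uses fresh samples. We have $\mu(S),\hat p\ge\zeta$ and $\tau\ge\zeta/3$, and the tail bound controls fourth moments. By Chebyshev's inequality, $\operatorname{poly}(d,1/\zeta)$ samples make all the estimates accurate with probability at least $1-\zeta/2$.

Finally, run the procedure for every $\bar\nu=2^j\zeta\le10$, $j\ge0$, aborting any run that exceeds the polynomial time bound. One of these guesses is valid. For every set $R$, the observable quantity $\mathbb E[A\mathbb 1_{R^c}+B\mathbb 1_R]$ is within $\nu$ of the loss. Estimate it within $\zeta$ for each output, with total failure probability $\zeta/2$, and return the minimizer. This adds at most $2(\nu+\zeta)$ to the loss. $\square$

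### A.3 Proof of Theorem 1

Run every match with $\zeta=(\varepsilon/k)^{C_2}$. For a large constant $C_2$, we have $24K^2k^2\zeta\le\varepsilon/4$, and all matches succeed with probability at least $1-\varepsilon$. Each iteration has at most $2k^2$ matches. Evaluating the new classifier takes one evaluation of the old one and at most $k$ membership tests. The total time is therefore polynomial.

In a match between $i$ and $j$, the separating function for Lemma 2 is $\ell_i-\ell_j$. If this is identically zero, one of the two labels never occurs, and we use the constant $1$ or $-1$.

Put $\kappa=1/(60K^2D)$. It suffices to prove the theorem with $M=8/\kappa^2=O(\log^{42}(k/\varepsilon))$. Let $\xi=\mathbb E(Ms\Lambda-1)_+$. For $t=\kappa/(4s)$ we have $\Lambda/t+2ts=\frac\kappa2(Ms\Lambda+1)$, so Lemma 1 gives
$$\sum_i\mathbb E\big|\mathbb E[A_i\mid x]-a_i\big|\le\kappa(\operatorname{err}(h)+\xi).\tag{6}$$

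Call $x$ *exceptional* if $\Lambda(x)>1/18$. Exceptional instances have probability at most $36\xi/M\le\kappa\xi$. At all other instances, Pinsker's inequality gives
$$\Pr(j\notin Y\mid x)\ge1-q-1/6\ge1/3\qquad\text{for every }j\ne y.\tag{7}$$

**The tournament.** Apply Lemma 2 with $a=\mathbb 1_{E_{ij}}a_i$ and $b=\mathbb 1_{E_{ij}}a_j$. At each instance, a label plays at most $D$ matches. The parameters $\nu$ of all matches therefore sum to at most $D$ times the bound (6).

If $g(x)\ne y$, the true label lost a match at $x$, which contributed $a_y(x)$ to the loss of that match. If also $h(x)\ne y$ and $x$ is not exceptional, then $a_y(x)\ge1/3$ by (7). Hence
$$\omega:=\Pr\big(y\notin\{h(x),g(x)\}\big)\le\kappa\xi+3K\big(D\kappa(\operatorname{err}(h)+\xi)+k^2\zeta\big).$$

**The final matches.** Apply Lemma 2 with
$$a=\mathbb 1_{F_{ij}}\mathbb 1[y=i]\Pr(j\notin Y\mid x),\qquad b=\mathbb 1_{F_{ij}}\mathbb 1[y=j]\Pr(i\notin Y\mid x).$$
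Since $y\in Y$ always, the observations are exactly unbiased wherever $y\in\{i,j\}$. The sets $F_{ij}$ are disjoint, so the parameters $\nu$ sum to at most $2\omega$. By (7), the new classifier $h'$ satisfies
$$\begin{aligned}\operatorname{err}(h')&\le\omega+\kappa\xi+3K(2\omega+k^2\zeta)\\&\le30K^2D\kappa\,(\operatorname{err}(h)+\xi)+24K^2k^2\zeta\\&\le\tfrac12(\operatorname{err}(h)+\xi)+\varepsilon/4.\end{aligned}$$
After $n$ iterations the error is at most $2^{-n}+\xi+\varepsilon/2$, which proves the theorem. $\square$

## B Proofs of the Computational Limits

### B.1 From Moments to Hardness

We use the hidden-subspace method of [16, 17] and, as in [17], obtain matching moments by duality.

**Lemma 3.** *Let $z\sim N(0,I_r)$, let $y(z)$ be the classifier of Theorem 2 or 3, and let $Y\sim p(\cdot\mid z)$. Let $\rho_Y$ be the density of $z$ given $Y$, relative to $N(0,I_r)$. Call $Y$ good if $\rho_Y\le2k$ and $\rho_Y-1$ is orthogonal to all polynomials of degree at most $m$. If $Y$ is good with probability at least $1-\beta$, then (3) bounds the accuracy of every SQ learner of cost $T\le1/(4\beta)$. Moreover, all its queries can be answered as if $x$ and $Y$ were independent, except with probability at most the second term of (3).*

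*Proof.* Let the *null law* make $x$ and $Y$ independent, with their true marginals. It does not depend on $U$. Take inner products in $L^2$ of this law, and put $G_U(x,Y)=\mathbb 1[Y\text{ good}](\rho_Y(Ux)-1)$. The true and null expectations of a query $\psi$ differ by at most $|\langle\psi,G_U\rangle|+2\beta$.

If a function $F$ on $\mathbb R^r$ has normalized Hermite tensors $F_j$, then
$$\mathbb E\,F(Ux)F(U'x)=\sum_j\big\langle F_j,(UU'^\top)^{\otimes j}F_j\big\rangle.$$
Put $n=m+1$. For good $Y$, the function $\rho_Y-1$ has squared norm at most $2k$ and no terms of degree below $n$. Thus $|\langle G_U,G_{U'}\rangle|\le2k\|UU'^\top\|_{\mathrm{op}}^{n}$.

Let $U'$ be an independent copy of $U$. Each entry of $UU'^\top$ is distributed as a coordinate of a random unit vector, so its moment of order $2n$ is at most $(2n-1)!!/d^n\le(n/d)^n$. Minkowski's inequality gives $\mathbb E\|UU'^\top\|_F^{2n}\le(r^2n/d)^n$. Therefore
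$$\mathbb E_U\langle\psi,G_U\rangle^2=\langle\psi\otimes\psi,\ \mathbb E_U\,G_U\otimes G_U\rangle\le\big(\mathbb E\langle G_U,G_{U'}\rangle^2\big)^{1/2}\le2k(r^2n/d)^{n/2}.$$

Answer each query by its null expectation whenever that is a valid answer. Fix the learner's randomness, and consider the run in which every answer is null. Its queries and output do not depend on $U$. Since $2\beta\le1/(2T)$, an answer in this run is invalid only if $|\langle\psi,G_U\rangle|>1/(2T)$. By Markov's inequality and a union bound, this happens with probability at most $8kT^3(r^2n/d)^{n/2}$.

For each $x\ne0$, the vector $Ux$ is rotation invariant, so $y(Ux)$ is uniform on $[k]$. The output of the null run therefore has average accuracy exactly $1/k$. $\square$

### B.2 Proof of Theorem 2

Expectations and norms in this proof refer to $z\sim N(0,I_k)$ unless stated otherwise. Let $\mathcal P_j$ be the polynomials of degree at most $j$. Gaussian hypercontractivity [18] states that $\|P\|_u\le(u-1)^{j/2}\|P\|_2$ for $P\in\mathcal P_j$ and $u\ge2$. For nonempty $S\subseteq[k]$, let $f_S=\frac k{|S|}\mathbb 1[y(z)\in S]$.

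**Step 1: A union of many classes has nearly Gaussian moments.** We claim that for $P\in\mathcal P_j$,
$$|\mathbb Ef_SP-\mathbb EP|\le\frac{e(\log k)^{j/2}}{\sqrt{|S|}}\,\|P\|_2.\tag{8}$$
Let $g_i$ be the projection of $\mathbb 1[y=i]$ onto the mean-zero polynomials in $\mathcal P_j$. Hölder's inequality and hypercontractivity with $u=\log k$ give $\|g_i\|_2\le e(\log k)^{j/2}/k$.

By symmetry, the inner products $\langle g_i,g_{i'}\rangle$ with $i\ne i'$ are all equal. They are nonpositive because $\sum_ig_i=0$. Hence $\|\sum_{i\in S}g_i\|_2\le\sqrt{|S|}\,\|g_1\|_2$, which proves (8).

**Step 2: Such a union detects every low-degree polynomial.** Let $|S|\ge s_0/3$, and let $P\in\mathcal P_m$ have $\|P\|_2=1$. Then $\|P^2\|_2\le3^m$ and $\|P^4\|_2\le7^{2m}$. Apply (8) to $P^2$ and $P^4$. Since $s_0\ge(C\log k)^{4m}$, we get $\mathbb Ef_SP^2\ge1/2$ and $\mathbb Ef_SP^4\le2\cdot9^m$.

By Hölder's inequality, $\mathbb Ef_S|P|\ge(\mathbb Ef_SP^2)^{3/2}(\mathbb Ef_SP^4)^{-1/2}\ge3^{-m}/4$. Thus
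$$\|P\|_2\le4\cdot3^m\,\mathbb Ef_S|P|\qquad\text{for all }P\in\mathcal P_m.\tag{9}$$

**Step 3: Correcting the moments.** We must correct the moments for every set while keeping $\sum_Yp(Y\mid z)=1$ for every $z$. We treat each size $n\ge s_0$ separately.

Consider the probability space in which $z$ is Gaussian and $Y$ is a uniform $n$-set containing $y(z)$. Equivalently, $Y$ is a uniform $n$-set, and $z$ then has relative density $f_Y$. In $L^1$ of this space, take the subspace of functions
$$F(z,Y)=P_Y(z)+\chi(z),\qquad P_Y\in\mathcal P_m,\quad\chi\text{ integrable}.$$
Write $\operatorname{avg}$ for an average over uniform $n$-sets. With $N(Y)=\mathbb Ef_Y|P_Y+\chi|$, we have $\|F\|_1=\operatorname{avg}_YN(Y)$. Define
$$\Phi(F)=\operatorname{avg}_Y\mathbb E(1-f_Y)P_Y.$$
Since $\operatorname{avg}_Yf_Y=1$, we may replace $P_Y$ here by $P_Y-P_{Y'}$ for an independent uniform set $Y'$. By (8),
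$$|\Phi(F)|\le\frac{e(\log k)^{m/2}}{\sqrt n}\operatorname{avg}_{Y,Y'}\|P_Y-P_{Y'}\|_2.\tag{10}$$

Suppose two $n$-sets $Y,Z$ share at least $\lfloor n/2\rfloor\ge n/3$ labels. Then $f_{Y\cap Z}\le3\min(f_Y,f_Z)$. Applying (9) to $P_Y-P_Z=(P_Y+\chi)-(P_Z+\chi)$ gives
$$\|P_Y-P_Z\|_2\le12\cdot3^m\big(N(Y)+N(Z)\big).$$
Given $Y$ and $Y'$, choose $Z$ uniformly among the $n$-sets that share at least $\lfloor n/2\rfloor$ labels with each. Such sets exist, and by symmetry the marginal law of $Z$ is uniform. The triangle inequality through $Z$ bounds the average in (10) by $48\cdot3^m\|F\|_1$. Hence $|\Phi(F)|\le\delta\|F\|_1$ when $C$ is large. In particular, $\Phi(F)$ does not depend on the representation of $F$.

By the Hahn–Banach theorem, $\Phi$ is integration against a function $\eta(z,Y)$ with $|\eta|\le\delta\le1$. Taking every $P_Y=0$, and then taking $\chi=0$ with a single nonzero $P_Y$, gives
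$$\sum_{Y\ni y(z),\ |Y|=n}\eta(z,Y)=0\ \text{ for almost all }z,\qquad\mathbb E\big[f_Y(1+\eta(\cdot,Y))P\big]=\mathbb EP\ \text{ for }P\in\mathcal P_m.\tag{11}$$
These constraints are preserved when labels and coordinates are permuted together. By averaging, we may assume that $\eta$ is invariant under these permutations. Set $\eta=0$ on the exceptional null set of $z$, and for $|Y|<s_0$.

**Step 4: The process.** Define $p(Y\mid z)=p_0(Y\mid y(z))(1+\eta(z,Y))$. By the first part of (11), this is a probability distribution with the nominal distribution of sizes. It is $\delta$-close to $p_0$.

Given $y=i$, the law of $Y$ is invariant under all permutations that fix $i$. It is therefore uniform within each size, which proves claim 2. By the second part of (11), every set with $|Y|\ge s_0$ has $\rho_Y=f_Y(1+\eta)$ and is good. Lemma 3 gives claim 3. $\square$

### B.3 Proof of Theorem 3

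Identify the labels with $\mathbb Z_k$, and let
$$y(z)=\arg\max_j\big(z_1\cos(2\pi j/k)+z_2\sin(2\pi j/k)\big).$$
A planar target is also used in [9]. Let $\mathcal T_n$ be the real trigonometric polynomials of degree at most $n$ in $2\pi j/k$. If $P(z)$ is a polynomial of degree at most $m$, rotating the sectors shows that $j\mapsto\mathbb E[P\mid y=j]$ belongs to $\mathcal T_m$. Write $\operatorname{avg}$ and $\operatorname{avg}_Y$ for averages over $\mathbb Z_k$ and over the elements of $Y$.

Let $V_n=2F_{2n}-F_n$ be the de la Vallée Poussin kernel, where $F_n(j)=\sum_{|l|<n}(1-|l|/n)e^{2\pi\mathrm ilj/k}\ge0$. For $3n\le k$, it has degree below $2n$ and satisfies
$$\operatorname{avg}V_n=1,\quad\operatorname{avg}|V_n|\le3,\quad|V_n|\le3n,\quad G(j)=\frac1k\sum_lG(l)V_n(j-l)\ \text{ for }G\in\mathcal T_n.$$

Call $Y$ *regular* if $\big|\frac1{|Y|}\sum_{l\in Y}V_{3m}(l-j)-1\big|\le\delta/6$ for every $j$. For a uniform element $l$, the summand has mean $1$, and its range and variance are $O(m)$. Under $p_0$, the set $Y$ is uniform given its size. Bernstein's inequality remains valid for sampling without replacement [19]. With a union bound over $j$, it shows that $Y$ is regular with probability at least $1-\beta$.

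For regular $Y$, the reproducing property gives
$$|\operatorname{avg}_YG-\operatorname{avg}G|\le\tfrac\delta6\operatorname{avg}|G|\qquad\text{for }G\in\mathcal T_{3m}.\tag{12}$$
Now let $G\in\mathcal T_m$. Apply (12) to the function $l\mapsto G(l)V_m(j-l)$, whose average is $G(j)$. Taking absolute values and averaging over $j$ gives
$$\operatorname{avg}|G|\le3\operatorname{avg}_Y|G|+\tfrac\delta2\operatorname{avg}|G|.$$
So $\operatorname{avg}|G|\le6\operatorname{avg}_Y|G|$, and (12) yields $|\operatorname{avg}G-\operatorname{avg}_YG|\le\delta\operatorname{avg}_Y|G|$. By the Hahn–Banach theorem, there are numbers $|\eta(j,Y)|\le\delta$, $j\in Y$, with
$$\operatorname{avg}_Y\big[(1+\eta(\cdot,Y))G\big]=\operatorname{avg}G\qquad\text{for all }G\in\mathcal T_m.\tag{13}$$

Set $\eta=0$ for irregular sets. Regularity and (13) are invariant under cyclic shifts, so by averaging we may assume $\eta(j+1,Y+1)=\eta(j,Y)$. Then $\sum_Yp_0(Y\mid j)\eta(j,Y)$ does not depend on $j$. Its sum over $j$ is zero, by (13) with $G=1$.

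Hence $p(Y\mid j)=p_0(Y\mid j)(1+\eta(j,Y))$ is a process that is $\delta$-close to $p_0$ and has the same marginal law of $Y$. Given $Y$, each label $j\in Y$ has probability $(1+\eta(j,Y))/|Y|$. By (13), every regular set is good, and Lemma 3 applies. $\square$

### B.4 Proof of Corollary 4

**Part 1.** We have $\Lambda\le s^{-1-2\gamma}+2^{2-k}$, while $M=o(k^{\gamma^2})=o(s^\gamma)$. So $Ms\Lambda\le1$ for large $k$, and Theorem 1 applies.

**Part 2.** Put $N=(1-q)^{-k}=e^{\Theta(s)}$ and $s_0=s^{1-\gamma}$. For each fixed $m$ and large $k$, the process of Theorem 2 is $s^{-1/2+\gamma}$-close to the model. For either nominal model,
$$\beta\le2(1-q)^{k-1}\sum_{j<s_0}(2qk)^j=N^{-1+o(1)}.$$
Suppose that $F(k)\le N^{1-\alpha}$ for a fixed $\alpha>0$ and arbitrarily large $k$. Take $d=\lceil N^{\alpha/(2a)}\rceil\ge k$ and $m=\lceil16a/\alpha\rceil$. The cost is $T=O(N^{1-\alpha/2})$, which is at most $1/(4\beta)$ for large $k$.

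We have $T^3\le N^3$ and $d^{(m+1)/2}\ge N^4$. The second term of (3) is therefore at most $\operatorname{poly}(k)/N=o(1/k)$. The accuracy is then below $2/k$, a contradiction.

**Part 3.** Apply Theorem 3 with $\delta=s^{-1/2+\gamma}$, $s_0=s/2$ and $m=\lfloor s^\gamma\rfloor$. A Chernoff bound on $|Y|$ gives $\beta\le\exp(-\Omega(s^\gamma))$. For large $k$ we have $4(m+1)/d\le e^{-2}$, so the second term of (3) is at most $8kT^3e^{-s^\gamma}$. Accuracy $2/k$ thus requires either $T>1/(4\beta)$ or $T^3\ge e^{s^\gamma}/(8k^2)$. In both cases $T\ge\exp(\Omega(s^\gamma))$. $\square$
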